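# Encoding Lifted Action Models With the Fewest Explicit Arguments

Claude

*Autonomous unpublished manuscript*

## Abstract

Take a robot that moves in a grid and can leave it at any time. In STRIPS+, where action arguments may be left implicit if the preconditions determine them, its actions need no arguments. With a second, identical robot, the number of choices per state is still bounded, yet every STRIPS+ model needs as many explicit arguments as the grid has dimensions. We ask in general how many explicit arguments are needed when states have $O(N^k)$ successors over $N$ objects. The states must be preserved, but the action schemas and static predicates can be chosen freely. Counting shows that $k$ arguments may be necessary. We prove that in STRIPS+ no bound in terms of $k$ exists. A small change in the semantics removes almost all of this gap: if an action is applicable just when its implicit arguments have a unique binding, then $k+1$ arguments suffice for every well-formed STRIPS domain. For $k\ge1$ the extra argument is unavoidable, even with arbitrary $\exists\forall$ preconditions. With full first-order preconditions, $k$ arguments suffice. All the bounds are tight and unconditional.

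## 1 Introduction

The arguments of a STRIPS action play two roles. They say which action is chosen, and they list the objects that the action tests and changes. For learning models from traces the difference matters, as an observer may see the choice but not the list. Jansen, Gösgens, and Geffner (2025) separate the two roles in the language STRIPS+, where an argument can be dropped when the others determine it through the preconditions. The sliding-tile puzzle then has four actions with no arguments, and in their benchmarks about half of all arguments disappear.

The intention is that the remaining arguments are the ones needed for making the choice. In this paper we ask whether STRIPS+ can always achieve this. There is a simple yardstick. A fixed set of schemas with at most $m$ explicit arguments yields $O(N^m)$ ground actions over $N$ objects, so a state with $N^k$ successors calls for $k$ arguments. Are $k$ arguments enough?

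The answer depends on the precondition language. The table shows the number of explicit arguments that is always sufficient, and sometimes necessary.

| Preconditions | $O(1)$ successors | $O(N^k)$ successors, $k\ge1$ |
|---|---|---|
| STRIPS+ | no bound | no bound |
| STRIPS+ with checked uniqueness | $0$ | $k+1$ |
| $\exists\forall$ formulas | $0$ | $k+1$ |
| First-order formulas | $0$ | $k$ |

The first two rows have the same syntax. In the first, the modeler promises that the implicit arguments never have two bindings. In the second, an action with two bindings is not applicable. The main technical results are the upper and lower bounds of $k+1$.

We start with related work and background, and then define the languages and the encoding task. The next three sections give the lower bound for STRIPS+, the encodings, and the lower bound for the richer languages.

## 2 Related Work

**Implicit arguments.** STRIPS+ was introduced together with the learning algorithm SYNTH (Jansen, Gösgens, and Geffner 2025), and it has a precedent in the `:vars` field of PDDL (McDermott et al. 1998). Later work learns such models with hidden predicates (Gösgens, Jansen, and Geffner 2026) or by gradient descent (Reiter, Gebler, and Geffner 2026). These papers take the explicit arguments as given, or drop those that a given precondition determines. To our knowledge, the minimum over all encodings has not been studied. Making uniqueness a condition for applicability is an old idea, used for the deictic references of Pasula, Zettlemoyer, and Kaelbling (2007).

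**Schema splitting.** Arities can also be reduced by breaking an action into several steps (Areces et al. 2014). This adds intermediate states and changes the traces. Our encodings preserve the transitions one for one.

**Language compression.** The closest mathematical results concern short descriptions that distinguish one member of a set of $K$ strings of length $\nu$, using membership queries. In deterministic polynomial time, $2\log K+O(\log\nu)$ bits suffice (Buhrman, Fortnow, and Laplante 2002), and the factor 2 is necessary (Buhrman, Laplante, and Miltersen 2000). Nondeterminism lowers the length to $\log K+O((\sqrt{\log K}+\log\nu)\log\nu)$ (Buhrman, Lee, and van Melkebeek 2005). These procedures have no constant bound on their queries, while a conjunctive precondition has a fixed number of atoms. Our results settle the non-uniform, constant-query case for $\nu=\Theta(\log K)$. Lemma 4 gives $(1+\varepsilon)\log K$ bits with a number of nondeterministic queries that does not grow with $K$. Theorem 7 shows that no fixed number of queries gives $(1+o(1))\log K$ bits when there are at least $K^{1+\Omega(1)}$ strings.

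**Techniques.** The first encoding adapts tree-based collision resolution (Capetanakis 1979). The second uses two-level perfect hashing (Fredman, Komlós, and Szemerédi 1984; Naor, Schulman, and Srinivasan 1995). The main lower bound uses sunflowers in the manner of Razborov (1985), and its last step resembles Dushnik's (1950) argument for families of linear orders.

## 3 Background: STRIPS and STRIPS+

A STRIPS domain $D$ has finitely many predicates and action schemas. A schema has a conjunction of literals as its precondition, and lists of atoms to add and delete, all over its arguments. Predicates that occur in effects are *fluent*, and the others are *static*. A domain comes with a class of instances, each with a set $O$ of $N$ objects and an initial state. Goals play no role here. We identify a state with its true fluent atoms.

The domain is *well-formed* if, in reachable states, no applicable action adds a true atom or deletes a false one. SYNTH makes the same assumption. The domain has *branching* $O(N^k)$ if every reachable state of every instance has $O(N^k)$ successors. Constants hidden in $O(\cdot)$ may depend on the domain but not on the instance.

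A STRIPS+ schema $a(x)$ has a tuple $x$ of *explicit* arguments, a tuple $z$ of *implicit* arguments, effects over $x$ and $z$, and a precondition

$$Pre(x,z)=\exists y\,\phi(x,y,z),$$

where $\phi$ is a conjunction of literals. A negated atom may also contain *wildcards*, which are variables quantified universally within that literal. The tuple $z$ must be *determined*: in each reachable state and for each value $o$ of $x$, at most one value of $z$ satisfies $Pre(o,z)$. The action $a(o)$ is applicable if there is such a value. We do not impose the further restrictions that SYNTH needs, namely that preconditions be simple and stratified.

## 4 Checked and Quantified Preconditions

We compare STRIPS+ with three extensions.

**Definition 1.** *Checked* STRIPS+ has the syntax of STRIPS+, but $z$ need not be determined. An action $a(o)$ is applicable when exactly one value of $z$ satisfies $Pre(o,z)$, and its effects use that value.

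**Definition 2.** In *first-order* STRIPS+, $Pre(x,z)$ is any first-order formula with equality, and $z$ must be determined. In *$\exists\forall$*-STRIPS+, this formula has the form $\exists y\,\forall y'\,\psi$ with $\psi$ quantifier-free.

The checked semantics is close to what a learner sees. Indeed, SYNTH tests uniqueness only in the states where $a(o)$ was executed. A checked schema without wildcards is also an $\exists\forall$ schema, with precondition

$$Pre(x,z)\wedge\forall z'\,\big(Pre(x,z')\rightarrow z'=z\big).\tag{1}$$

**Example: SWARM.** In the domain $\mathrm{SWARM}(n,K)$, the objects are $[N]=\{1,\dots,N\}$ with a static successor relation, and the cells are the tuples $u\in[N]^n$. The only fluent is $at(u)$. There is one instance for each $N\ge2$, in which $K=K(N)$ cells are initially occupied by identical robots. The action $leave(u)$ requires and deletes $at(u)$. For each axis and direction, a further schema moves a robot to the adjacent cell if that cell is empty.

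The domain is well-formed, and a state with $j$ robots has between $j$ and $(2n+1)j$ successors. *Every set of at most $K$ cells is a reachable state.* Indeed, surplus robots can leave. An occupied cell can then be exchanged for an empty one by shifting the robots along a path between the two, front robot first.

**Example: two robots.** For $K=2$, let $<$ be a static order on cells. In checked STRIPS+, leaving takes three schemas with no explicit arguments. One has precondition $at(z)$, and applies when a single robot remains. The other two have precondition $at(z_1)\wedge at(z_2)\wedge z_1<z_2$, and remove $z_1$ and $z_2$ respectively. The first schema is illegal in STRIPS+, as $z$ is not determined when both robots are present.

## 5 The Encoding Task

### 5.1 Task

**Definition 3 (Encoding).** An *encoding* of $D$ is a domain $D'$ with the same fluents, together with an interpretation of any new static predicates of $D'$ in each instance of $D$. The objects and initial states are unchanged, and every reachable state must have the same successors in $D$ and $D'$. The *arity* of the encoding is the largest number of explicit arguments in a schema of $D'$.

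In other words, the world stays the same and only the way of selecting its transitions changes. New static predicates, like the order above or the directions in a grid, serve to break symmetries. They may depend on the instance in any way, which makes the lower bounds stronger. In the upper bounds they are tables of polynomial size.

**Theorem 1.** *Let $n>k\ge0$ be integers. Let $k^*=k+1$ if $k\ge1$, and $k^*=0$ if $k=0$.*

1. *Every well-formed STRIPS domain with branching $O(N^k)$ has encodings of arity at most $k^*$ in checked STRIPS+ and in $\exists\forall$-STRIPS+, and of arity at most $k$ in first-order STRIPS+.*
2. *Let $K=N^k$ if $k\ge1$, and $K=2$ if $k=0$. Then $\mathrm{SWARM}(n,K)$ has branching $O(N^k)$. The least arity of an encoding is $n$ in STRIPS+, $k^*$ in checked STRIPS+ and in $\exists\forall$-STRIPS+, and $k$ in first-order STRIPS+.*

Part 1 is proved in Section 7. Part 2 then follows from Theorems 3 and 9, and from the fact that the initial state has at least $N^k$ successors.

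### 5.2 Options

The encodings treat one STRIPS schema $a$ at a time. Let $w$ be the tuple of variables in its effects, and let $\pi(w)$ be its precondition with all other variables existentially quantified. The *options* of $a$ in a state are the values of $w$ that satisfy $\pi$. Each option fixes a successor state. If $w$ is empty, no explicit argument is needed, so assume that it has length $n\ge1$.

**Lemma 2.** *In a well-formed domain, the number of options of $a$ in a reachable state is at most $n^n$ times the number of successors.*

*Proof.* The objects in an option are exactly those in the atoms that change. Options with the same successor are thus $n$-tuples over the same set of at most $n$ objects. ∎

It is enough to encode the instances with $N\ge N_0$, for a constant $N_0$. For the smaller ones, add for each $j\le N_0^n$ an argument-free schema with precondition $T_j(z)\wedge\pi(z)$ and the effects of $a$ on $z$. Here the static predicate $T_j$ holds only of the $j$-th tuple of objects, if there is one. A static flag enables either these schemas or the main ones.

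## 6 The Limits of STRIPS+

Once its other variables are instantiated, a negated $at$-atom says that no robot is in a set $Z$ of cells matching a pattern of constants and wildcards. We call $Z$ a *pattern set*. It is the intersection of $[N]^n$ with an affine subspace of $\mathbb R^n$.

**Theorem 3.** *For $K\ge2$, the least arity of a STRIPS+ encoding of $\mathrm{SWARM}(n,K)$ is $n$.*

*Proof.* Arity $n$ suffices, as the cell of a robot and the direction determine the destination.

Consider an encoding of arity $m$ with at most $c\ge1$ literals per precondition. For each cell $u$, choose a schema and values $\sigma_u$ for $x,y,z$ that produce the transition from the state $\{u\}$ to the empty state. Label $u$ with the schema, the value of $x$, and a delete effect of the schema that $\sigma_u$ turns into $at(u)$. There are $O(N^m)$ labels.

Under $\sigma_u$, the precondition requires at most $c$ pattern sets to be empty, and none of them contains $u$. Say that $u$ *excludes* the cells in these sets.

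Suppose that $u\neq u'$ have the same label and neither excludes the other. Then $\sigma_u$ and $\sigma_{u'}$ both satisfy the precondition in the reachable state $\{u,u'\}$. They agree on $x$, and hence on $z$. The chosen delete effect is then both $at(u)$ and $at(u')$, a contradiction.

So let $X$ be a set of cells in which one of every two excludes the other. We show that $|X|\le(2c+1)^j$, where $j$ is the dimension of the affine hull of $X$. This is clear for $j=0$. For $j\ge1$, some $u\in X$ excludes at least $(|X|-1)/2$ others. One of its pattern sets contains at least $(|X|-1)/(2c)$ of them. Their affine hull misses $u$, so its dimension is less than $j$. By induction,

$$|X|\le 2c(2c+1)^{j-1}+1\le(2c+1)^j.$$

Each label is therefore shared by at most $(2c+1)^n$ cells. Hence $N^n=O(N^m)$, and $m\ge n$. ∎

## 7 The Encodings

Fix a schema $a$, with $\pi$ and $n$ as in Section 5.2. We write $S\subseteq O^n$ for its set of options in the current state, and $K$ for the bound on $|S|$ given by Lemma 2.

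### 7.1 Bounded Branching

If $K$ is constant, the two-robot example generalizes. For $1\le i\le j\le K$, use an argument-free checked schema with implicit arguments $w_1,\dots,w_j$ and precondition

$$\pi(w_1)\wedge\dots\wedge\pi(w_j)\wedge w_1<w_2\wedge\dots\wedge w_{j-1}<w_j ,$$

where $<$ is a static linear order on $O^n$. Its effects are those of $a$ on $w_i$. The binding is unique exactly when $|S|=j$. Together with (1), this proves part 1 of Theorem 1 for $k=0$.

### 7.2 Checked Preconditions

The first idea for larger $K$ is to give each option a fixed set of labels, and to let a label select an option when no other present option has it. This requires a cover-free family, which is the source of the factor 2 in Section 2. We let the labels depend on the state instead. An option obtains new labels when it can point to another option that collides with it. The evidence for this has constant size and fits in a conjunctive precondition.

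Let $K=\lceil bN^\alpha\rceil$, where $b\geq 1$ is a constant and $m-1\le\alpha<m$ for an integer $m\ge1$. Set

$$\theta=\frac{m-\alpha}4,\qquad q=\lceil N^\theta\rceil,\qquad r=\Big\lceil\frac m\theta\Big\rceil,\qquad c=\Big\lceil\frac{n+2}\theta\Big\rceil .$$

An *address* of level $i$ is a sequence $v\in[q]^i$, for $0\le i\le r$. For every $w\in O^n$ and every address $v$, draw a label $h(w,v)\in O^m$ uniformly and independently. A set $S$ then defines *claims* as follows.

- The claims of level 0 are the pairs $(w,v)$ with $w\in S$ and $v$ empty. We call $w$ the *owner* of a claim $(w,v)$.
- A claim is *contested* if some claim of the same level has the same label and a different owner.
- For $i<r$, the claims of level $i+1$ are the pairs $(w,vj)$ where $(w,v)$ is a contested claim of level $i$ and $j\in[q]$.

**Lemma 4.** *For large $N$, the following holds with probability at least $1-(r+1)N^{-K}$. For every $S\subseteq O^n$ with $|S|\le K$, every $w\in S$ owns an uncontested claim.*

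*Proof.* Fix $S$ and $i$. We bound the probability that $i$ is the first level with at least $2cK$ contested claims.

Condition on the labels of all addresses of level less than $i$. This fixes the claims of level $i$. If no earlier level has $2cK$ contested claims, there are at most $M=2cKq$ claims of level $i$.

Reveal their labels one at a time, and call a claim a *repeat* if its label has already appeared at this level. Whatever has been revealed, the next claim is a repeat with probability at most $M/N^m$. A label used $j\ge2$ times accounts for $j-1\ge j/2$ repeats, so $2cK$ contested claims require $cK$ repeats. The probability of this is at most

$$\binom{M}{cK}\Big(\frac M{N^m}\Big)^{cK}\le\Big(\frac{4ec\,q^2K}{N^m}\Big)^{cK}\le N^{-\theta cK}\le N^{-(n+2)K},$$

because $q^2K/N^m=O(N^{-2\theta})$.

There are $r+1$ levels and at most $(N^n+1)^K\le N^{(n+1)K}$ sets $S$. With the stated probability, every level of every $S$ thus has fewer than $2cK$ contested claims.

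Finally, if all claims owned by some $w\in S$ were contested, then $w$ would own $q^r\ge N^m>2cK$ contested claims of level $r$. ∎

Fix a table $h$ with this property. Since $q\le N$, an address of level $i$ can be written as a tuple of $i$ objects. Introduce static predicates $H_i(x,w,v)$, true when $v$ has level $i$ and $h(w,v)=x$, and $Neq(w,w')$, true when $w\ne w'$. Define

$$
\begin{aligned}
claim_0(x,w)&:=\pi(w)\wedge H_0(x,w),\\
claim_{i+1}(x,w,vj)&:=H_{i+1}(x,w,vj)\wedge\exists x',w',v'\,\big[\,claim_i(x',w,v)\\
&\qquad\qquad\wedge claim_i(x',w',v')\wedge Neq(w,w')\,\big].
\end{aligned}
$$

After unfolding and renaming variables, $claim_i$ is an existentially quantified conjunction of literals with $2^i$ copies of $\pi$. Its size does not depend on $N$. By induction, $claim_i(x,w,v)$ holds exactly when $(w,v)$ is a claim of level $i$ with label $x$.

Replace $a$ by the checked schemas $a_0(x),\dots,a_r(x)$, each with $m$ explicit arguments. The precondition of $a_i$ is $\exists v\,claim_i(x,z,v)$, and its effects are those of $a$ on $z$.

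**Theorem 5.** *Let $0\le\alpha<m$, with $m$ an integer. Every well-formed STRIPS domain with branching $O(N^\alpha)$ has an encoding of arity at most $m$ in checked STRIPS+ without wildcards, and hence in $\exists\forall$-STRIPS+.*

*Proof.* Increasing $\alpha$ if necessary, assume $\alpha\ge m-1$, and apply the construction to each schema. The bindings of $z$ in $a_i(o)$ are the owners of the claims of level $i$ with label $o$. They are all options of $a$, so no transition is added. Each option $w$ owns an uncontested claim, say of level $i$ and with label $o$. Then $w$ is the only binding in $a_i(o)$, so no transition is lost. The $\exists\forall$ encoding is given by (1). ∎

Taking $\alpha=k$ and $m=k+1$ gives the bound $k+1$. The tables can be sampled in polynomial time, and with high probability one sample works in all reachable states of the instance.

### 7.3 First-Order Preconditions

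With more quantifier alternations, a precondition can pick the first hash function that suits the current state.

**Theorem 6.** *For $k\ge1$, every well-formed STRIPS domain with branching $O(N^k)$ has an encoding of arity at most $k$ in first-order STRIPS+.*

*Proof.* Let $K=\lceil bN^k\rceil$, $\lambda=\lceil\log_2N\rceil$, $R=\lceil K/\lambda\rceil$, $c=k+6$, and $J=N^{2c+1}$. Draw independent random functions

$$g_1,\dots,g_J:O^n\to[R],\qquad f_1,\dots,f_J:O^n\to[c\lambda].$$

We call the values of $g_i$ *buckets*. For large $N$, two properties hold with high probability.

*(i) For every $S$ with $|S|\le K$, some $g_i$ puts at most $c\lambda$ elements of $S$ in each bucket.* For one function and one bucket, the failure probability is at most $\binom K{c\lambda}R^{-c\lambda}\le(e/c)^{c\lambda}\le N^{-c}$. So each $g_i$ works with probability at least $1/2$. The union bound over $S$ gives $N^{(n+1)K}2^{-J}=o(1)$.

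*(ii) On every set of at most $c\lambda$ tuples, some $f_j$ is injective.* One function is injective with probability at least $(c\lambda)!/(c\lambda)^{c\lambda}\ge e^{-c\lambda}\ge N^{-2c}$. All of them fail with probability at most $e^{-N}$, and there are $e^{O(\log^2N)}$ sets.

Fix functions with both properties. Call $i$ *good* if for every bucket $\beta$, some $f_j$ is injective on $\{w\in S:g_i(w)=\beta\}$. A good index exists by (i) and (ii). Let $i^*$ be the least one, and let $j^*(\beta)$ be the least suitable $j$ for bucket $\beta$ under $g_{i^*}$. The map

$$w\mapsto\big(\beta,\ f_{j^*(\beta)}(w)\big),\qquad\beta=g_{i^*}(w),$$

is injective on $S$. It is first-order definable from $\pi$ once indices are coded by tuples of objects, and the functions and the order on indices are stored in static predicates.

Its range has $Rc\lambda\le AN^k$ elements for a constant $A$, so a static table embeds the range in $[A]\times O^k$. Use $A$ schemas with $k$ explicit arguments. The precondition of the $\ell$-th schema says that $z$ is an option mapped to $(\ell,x)$, and its effects are those of $a$ on $z$. Then $z$ is determined and every option can be selected. ∎

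## 8 The Extra Argument Is Necessary

We first restate the problem in terms of sets, then prove a lower bound on the number of labels, and finally apply it to SWARM.

### 8.1 Naming Schemes

A *clause* $C$ over a finite set $U$ consists of disjoint sets $C^-,C^+\subseteq U$ of negative and positive elements. A set $S\subseteq U$ satisfies $C$ if $C^-\not\subseteq S$ or $C^+\cap S\neq\emptyset$. A formula of *width* $c$ is a conjunction of clauses with at most $c$ elements each. A *rule* $(\ell,u,\varphi)$ has a label $\ell$, a *target* $u\in U$, and a formula $\varphi$. It *fires* in $S$ if $S$ satisfies $\varphi$.

**Definition 4.** A set of rules is a *$K$-scheme* if, for every $S\subseteq U$ with $|S|\le K$:

- **Coverage:** every $u\in S$ is the target of a rule that fires in $S$.
- **Uniqueness:** rules that fire in $S$ and have the same label have the same target.

**Theorem 7.** *For all integers $c,d\ge1$ and every $0<\gamma\le1$, there is $\delta>0$ such that the following holds for large $K$. If $K^{1+\gamma}\le|U|\le K^d$, then every $K$-scheme over $U$ with at most $K^d$ rules, all of width $c$, has more than $K^{1+\delta}$ labels.*

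The difficulty is the mechanism of Section 7.2: elements that are added to block the labels of $u$ can give $u$ new labels. We show that in the presence of a random background set, a typical element can only ever obtain labels from a short list. All of these can then be blocked at once.

A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, the *kernel*. The *petals* are the sets with the kernel removed. We use the lemma of Erdős and Rado (1960): any family of more than $t!(j-1)^t$ distinct sets of size at most $t$ contains a sunflower with $j$ members.

Fix a scheme as in the theorem, and set

$$\kappa=\Big\lceil\frac{2(d+1)}\gamma\Big\rceil,\qquad t=c(2c+1)\kappa+1,\qquad\delta=\frac\gamma{20t^2},$$

$$\rho=\frac{K^{1+2\delta}}{|U|},\qquad p=K^{-3\delta},\qquad\mu=\lceil K^{4\delta t}\rceil,\qquad M=t!\,(2\mu)^t .$$

These choices give

$$M=O(K^{\gamma/5}),\qquad M\rho=O(K^{-\gamma/2}),\qquad\mu p^t\ge K^\delta.\tag{2}$$

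Let $W$ contain each element of $U$ independently with probability $\rho$. Let the *background* $B$ contain each element of $W$ independently with probability $p$.

### 8.2 Small Cores

A formula can force many elements to be present. The next lemma shows that between $B$ and $W$, only a few of them matter.

**Lemma 8.** *With probability $1-o(1)$, the following holds for the formula $\varphi$ of every rule. If $B\subseteq S\subseteq W$ and $S$ satisfies $\varphi$, there is $T\subseteq S$ with $|T|<t$ such that every $S'$ with $T\subseteq S'\subseteq S$ satisfies $\varphi$.*

*Proof.* Fix $\varphi$, and let $E$ be the event that the statement fails for it. It suffices to show that $\Pr[E]=O(K^{-d-1})$.

*Finding disjoint clauses.* Suppose the statement fails at $S$. Consider the sets $C^+\cap S$, for the clauses $C$ of $\varphi$ with $C^-\subseteq S$. They are nonempty, and any $T\subseteq S$ that meets them all has the required property. So no set of size less than $t$ meets them all. A maximal pairwise disjoint subfamily therefore has more than $(2c+1)\kappa$ members.

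Take one clause for each member. Draw an arc from $C$ to $C'$ if $C^-$ meets $C'^+$. Such an intersection lies in $S$, so the out-degrees are at most $c$. The underlying graph is then $(2c+1)$-colorable, and it has an independent set $C_1,\dots,C_\kappa$. For these clauses, $\bigcup_iC_i^-$ and $\bigcup_iC_i^+$ are disjoint.

*Separating the signs.* Color each element of $U$ red or blue by an independent fair coin. Let $E'$ be the event that there are a set $S$ with $B\subseteq S\subseteq W$ that satisfies $\varphi$, and clauses $C_1,\dots,C_\kappa$ of $\varphi$, such that:

- each $C_i^-$ is red and contained in $S$;
- each $C_i^+$ is blue;
- the sets $C_i^+\cap S$ are pairwise disjoint.

The previous step gives $\Pr[E']\ge2^{-c\kappa}\Pr[E]$.

Condition on the set $W'$ of red elements of $W$. Each element of $W'$ is now in $B$ with probability $p$. Each other element is in $W$ with probability $(\rho/2)/(1-\rho/2)\le\rho$. These events are independent.

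*Choosing few representative clauses.* Let $\Phi$ be the set of clauses $C$ of $\varphi$ with $C^-\subseteq W'$ and $C^+\cap W'=\emptyset$. In $\Phi$ the sign of an element is fixed, so we can treat clauses as sets. Choose a maximal $\Psi\subseteq\Phi$ that contains no sunflower with $\mu+1$ members. Then $|\Psi|\le M$. For each $C\in\Phi\setminus\Psi$, fix $\mu$ clauses of $\Psi$ that form a sunflower with $C$. These choices depend only on $W'$.

Call a petal *dead* if its negative elements are all in $B$ and its positive elements are all outside $W$. For large $K$ we have $1-\rho\ge p$, so the $\mu$ petals are dead independently, each with probability at least $p^t$. By (2), except with probability $(|U|+1)^c\exp(-K^\delta)$, every $C\in\Phi\setminus\Psi$ has a clause with a dead petal among its $\mu$ clauses.

*Bounding $E'$.* Suppose this is so and $E'$ occurs. Each $C_i$ belongs to $\Phi$, and we claim that $C_i^+\cap S$ contains an element that occurs in $\Psi$. This is clear if $C_i\in\Psi$. Otherwise, take the clause of $\Psi$ with the dead petal. The set $S$ satisfies this clause and falsifies every literal of the petal, so it satisfies a literal of the kernel. That literal belongs to $C_i$, and it is positive because $C_i^-\subseteq S$.

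Thus $W\setminus W'$ contains $\kappa$ of the at most $cM$ elements that occur in $\Psi$. This has probability at most $(cM\rho)^\kappa=O(K^{-d-1})$. Hence $\Pr[E']$ and $\Pr[E]$ are both $O(K^{-d-1})$. ∎

### 8.3 Blocking All the Labels of an Element

*Proof of Theorem 7.* Suppose that the scheme has $L\le K^{1+\delta}$ labels.

A *term* is a rule $(\ell,u,\varphi)$ together with a set $T$ such that $u\in T\subseteq W$ and $|T|\le t$. There are $K^{O(1)}$ terms. A set $P\subseteq W$ *spoils* the term if $T\cup P$ does not satisfy $\varphi$. The term is *active* in $S$ if $T\subseteq S$ and no subset of $S$ spoils it. It is *fragile* if it is spoiled by each of $\mu$ pairwise disjoint sets of size at most $t$.

Given $W$, the probability that $B$ contains no spoiler of a given fragile term is at most $(1-p^t)^\mu\le\exp(-K^\delta)$. The expected sizes of $W$ and $B$ are $K^{1+2\delta}$ and $K^{1-\delta}$. We can therefore fix $W$ and $B$ such that:

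- the conclusion of Lemma 8 holds;
- $B$ contains a spoiler of every fragile term;
- $|W|\ge K^{1+2\delta}/2$ and $|B|\le K/2$.

By coverage and Lemma 8, with the target added to $T$, we obtain:

> $(*)$ If $B\subseteq S\subseteq W$ and $|S|\le K$, every $u\in S$ is the target of a non-fragile term that is active in $S$.

Take two terms with the same label, different targets, and sets $T$ and $T'$. As $|T\cup T'|\le 2t\le K$, uniqueness implies that their rules do not both fire in $T\cup T'$. So the set of one term spoils the other. Direct an edge from the spoiling term to the spoiled one, choosing arbitrarily if both directions qualify. Direct the edges between terms with the same label and target arbitrarily. This gives one tournament for each label.

*Each label has a small guard.* A tournament on $j\geq 1$ vertices has a dominating set of at most $1+\log_2j$ vertices. To find one, repeatedly choose a vertex with edges to at least half of the others, and remove it with its out-neighbors. Let the *guard* $G_\ell$ be the union of the sets $T$ in such a dominating set for label $\ell$. Then $|G_\ell|=O(\log K)$.

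If $G_\ell\subseteq S$, every term with label $\ell$ that is active in $S$ has its target in $G_\ell$. Indeed, the term is in the dominating set or receives an edge from a member of it. Since the term is not spoiled by a subset of $S$, that member has the same target.

*Each label has a short list.* Let $\Lambda_\ell$ be the set of targets of the non-fragile terms with label $\ell$. We claim that $|\Lambda_\ell|\le tM$. Otherwise, choose one such term for each target. A set $T$ contains at most $t$ targets, so more than $M$ of the chosen terms have pairwise distinct sets. Among them, $2\mu+1$ have sets that form a sunflower.

One of these terms, with set $T$, receives edges from $\mu$ others. If $T'$ is the set of one of those, then $T\cup T'$ is the union of $T$ and the petal of $T'$. The $\mu$ disjoint petals therefore spoil the term. This makes it fragile, a contradiction.

*An element with no name.* The guards together contain $O(L\log K)\le|W|/2$ elements. At least $|W|/2\ge L$ elements of $W$ thus lie in no guard. The lists have total size at most $LtM$, so one such element $u$ lies in at most $tM$ lists. Put

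$$S=B\cup\{u\}\cup\bigcup_{\ell\,:\,u\in\Lambda_\ell}G_\ell .$$

By (2), $|S|\le K/2+1+O(M\log K)\le K$. By $(*)$, $u$ is the target of a non-fragile term that is active in $S$. If its label is $\ell$, then $u\in\Lambda_\ell$, and so $G_\ell\subseteq S$. But then $u\in G_\ell$, contrary to the choice of $u$. ∎

### 8.4 Application to SWARM

**Theorem 9.** *For $n>k\ge1$, $\mathrm{SWARM}(n,N^k)$ has no encoding of arity at most $k$ in checked STRIPS+ or in $\exists\forall$-STRIPS+.*

*Proof.* Suppose that it has one, and let $N$ be large. We first place some robots so as to neutralize the wildcards. Let $N'=\lfloor N/(4k+4)\rfloor$ and $Q=[N']^{k+1}\times\{1\}^{n-k-1}$.

If a pattern set meets $Q$ in two or more cells, the intersection is described by a pattern on the first $k+1$ coordinates with at least one wildcard. There are at most $(k+1)(N'+k+1)^k\le N^k/2$ such intersections. Let $F$ consist of one cell from each.

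Put $U=Q\setminus F$ and $K=\lfloor N^k/2\rfloor$. For $S\subseteq U$ with $|S|\le K$, the state $F\cup S$ is reachable. On these states, every instantiated literal, with or without wildcards, is constant or depends on the membership in $S$ of a single cell.

Consider the condition that an action $a(o)$ is applicable in $F\cup S$ with $z$ bound to $o'$. It is expressed by the $\exists\forall$ precondition in one language, and by (1) in the other. Fix the values of the leading existential variables. What remains is a conjunction, over the values of the universal variables, of conditions on boundedly many cells. It is thus a formula $\varphi$ whose width is bounded independently of $N$.

For each such choice, and each delete effect of $a$ that becomes $at(u)$ with $u\in U$, create a rule with target $u$ and formula $\varphi$. Its label consists of $a$, $o$, and the position of the effect in the schema.

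Coverage holds because $F\cup(S\setminus\{u\})$ is a successor of $F\cup S$ for each $u\in S$. Uniqueness holds because an applicable action has a single binding for $z$. We thus have a $K$-scheme with polynomially many rules and $O(N^k)=O(K)$ labels. Since $|U|=\Theta(N^{k+1})$, this contradicts Theorem 7 with $\gamma=1/(2k)$. ∎

## 9 Conclusions

The explicit arguments that STRIPS+ requires can be arbitrarily more than those needed for choosing among the successors of a state. Almost all of the gap comes from requiring uniqueness of the implicit arguments as an invariant. When uniqueness is checked in the current state, conjunctive preconditions come within one argument of the counting bound in every well-formed domain. Arbitrary $\exists\forall$ preconditions do no better in the worst case, and first-order preconditions reach the bound.

The results concern what can be expressed over given fluents. Giving the robots in SWARM identities would make them easier to address, but it would also change the states to be observed. The bounds for encodings that may add fluents remain open, as does the least number of quantifier alternations needed in Theorem 6. The encodings also use random static tables, and their preconditions lie outside the fragment that SYNTH learns. A natural next question is which checked domains can be learned efficiently from traces.
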